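# Minimax rates for the drift kernel of nonlinear stochastic delay equations of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an $\mathbb R^d$-valued solution of

$$dX(t)=\Big(\int_{-r<u_1<\dots<u_k<0} f\big(u,X(t+u_1),\dots,X(t+u_k),X(t)\big)\,du\Big)dt+dW(t),$$

where the drift needs to have this form only while the path stays in a fixed cube. We estimate, from one trajectory observed up to time $T$, the part of $f$ which involves all $k$ delayed states. For $k=1$ this is the entire dependence on the past. Instead of stationarity or mixing we assume that the path spends a positive fraction of its time in the cube. The illposedness of the problem is shown to be governed by the $k$-th tensor power of the heat operator. For all $k$ and $d$ we determine the minimax $L^2$-rate on compact sets of states and of distinct lags, over anisotropic Sobolev classes which are smooth enough to give a bounded drift on the cube. The rate has two regimes, one of them with a logarithmic factor in dimension two, and is attained adaptively. If the loss includes coinciding lags, no polynomial rate is possible.

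*Keywords:* nonlinear stochastic delay equations; drift estimation; heat operator; illposed problem; error in the operator; minimax rates

*AMS subject classification:* 62G20, 62M09, 34K50, 60H30

## 1 Introduction

The delay equations used for populations, blood production or neural feedback are nonlinear. With additive noise they read

$$dX(t)=b(X_t)\,dt+dW(t),\quad t\ge0,\qquad X_t:=(X(t+u),\,-r\le u\le0),\tag{1.1}$$

where $W$ is a Brownian motion in $\mathbb R^d$ and $b$ is a functional on $\mathcal C:=C([-r,0];\mathbb R^d)$.

For the scalar affine drift $b(z)=\int_{-r}^0 z(u)g(u)\,du$ and stationary $X$, Reiß [Reiß00] proved that a weight $g$ of Sobolev smoothness $s>\frac12$ has the minimax rate $T^{-s/(2s+3)}$. He obtained the mapping properties of the covariance operator from the spectral density of the Gaussian process $X$. For nonlinear $b$ the process is in general neither Gaussian nor Markovian, and its law is not explicit.

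We develop the corresponding theory for the nonlinear functionals

$$Bf(z):=\int_\Sigma f\big(u,z(u_1),\dots,z(u_k),z(0)\big)\,du,\qquad \Sigma:=\{-r<u_1<\dots<u_k<0\}.\tag{1.2}$$

The kernel $f(u,x,y)$ depends on the lags $u$, the delayed states $x=(x_1,\dots,x_k)$ and the present state $y$. The case $k=1$ is the equation with nonlinear distributed delay. Order $k$ contains all lower orders, including an instantaneous drift. The functionals with smooth kernels of all orders form an algebra which separates points. By the Stone-Weierstrass theorem they approximate every continuous drift functional uniformly on compact subsets of $\mathcal C$.

**1.1. Definition.** Fix a cube $D=(-R,R)^d$, a centred compact cube $K\subset D$, a smooth probability density $w$ supported in $K$, and a compact set $U\subset\Sigma$ with nonempty interior. Put $O:=U\times K^{k+1}$. The *leading part* of a kernel $f$ is

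$$f^\circ:=\prod_{i=1}^k(\mathrm{Id}-P_i)f,\qquad P_if:=\int f\,w(x_i)\,dx_i .$$

Passing to $f^\circ$ removes the terms which miss one of the delayed states. These are unknown nuisance parameters. For $k=1$ the difference $Bf-Bf^\circ$ depends on $z(0)$ only, so that $f^\circ$ carries all of the memory.

Let $f^\circ$ have smoothness $s$ in the lags, $\beta$ in the delayed states and $\alpha$ in the present state, where $\alpha=\infty$ means that $f^\circ$ does not depend on $y$. Set

$$\kappa:=\max\Big\{\frac3s+\frac{(d-2)_+}{\beta},\ \frac1s+\frac{d+2}{\beta}\Big\},\qquad 
\varepsilon_T:=\Big(\frac{\ell_T^{\,k}}{T}\Big)^{\frac1{2+d/\alpha+k\kappa}},\tag{1.3}$$

with $\ell_T:=\log T$ if $d=2$ and $\beta\ge2s$, and $\ell_T:=1$ otherwise. The class $\mathcal P(s,\beta,\alpha)$ of Definition 2.2 requires $b=Bf$ for segments in $D$, norm bounds on $f$ and $f^\circ$, and that such segments occur with frequency at least $p>0$. No structure is imposed on $b$ elsewhere. Theorems 5.4 and 6.1 give the main result:

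> *There is an estimator $\hat F_T$, based on $(X(t),-r\le t\le T)$ and using only an upper bound for the finite smoothness indices, such that*
> $$\sup_{\mathcal P(s,\beta,\alpha)}\mathbb E\big[\|\hat F_T-f^\circ\|^2_{L^2(O)}\big]\lesssim\varepsilon_T^2 .$$
> *If $kd/\beta+d/\alpha<2$ and $p$ is small enough, no estimator has a better rate.*

For illustration take $k=1$, $\alpha=\infty$ and $\beta>d/2$. In dimension one the rate equals the affine rate $T^{-s/(2s+3)}$ exactly when $\beta\ge\frac32s$. An unknown nonlinearity of this smoothness therefore costs nothing. In dimension two the rate is $(T/\log T)^{-s/(2s+3)}$ for all $\beta\ge2s$. In higher dimensions every finite $\beta$ costs a power of $T$.

The restriction of the loss to distinct lags is needed. If $k\ge2$ or $\alpha<\infty$, the squared risk on all of $\Sigma$ is at least of order $(\log T)^{-2s}$ (Proposition 6.2).

The next section introduces the models and two estimates for Itô processes. Section 3 shows that the empirical covariance operator of the bounded pieces of the path converges, whatever happens between these pieces. Section 4 contains the central inequality, Theorem 4.1:

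> *Let $X$ be any Itô process on $[-r,0]$ with unit diffusion matrix, started in $K$, whose drift is bounded until the exit time $\tau$ from $D$. If $\Psi$ is supported in $O$ and has integral zero in each $x_i$, then*
> $$\langle h,\Psi\rangle^2\lesssim\mathbb E\big[\mathbf 1_{\{\tau>0\}}Bh(X_0)^2\big]\int\prod_{i=1}^k\Big(1+|\xi_i|^2+\frac{\omega_i^2}{1+|\xi_i|^2}\Big)|\hat\Psi|^2$$
> *for all bounded kernels $h$, where $\omega_i$ and $\xi_i$ are the frequencies of $u_i$ and $x_i$.*

The weight is that of the energy space of the heat equation, and its two competing terms produce the two regimes in (1.3). It is not a function of the Sobolev weight, so the Jackson and Bernstein inequalities of the Ritz-Galerkin method no longer match. In section 5 we use instead an iteration which runs backwards through the sample, followed by block thresholding. Section 6 proves the lower bounds.

Adaptive estimation for affine equations is treated in [Reiß05], and inverse problems with error in the operator in [HofRei08]. For parametric models see [GushKüch99] and [NemShi24]. Identifiability and finite-sample error bounds for nonlinear equations with finitely many known lags are given in [BDS26]. We know of no earlier minimax rate for a nonlinear equation with distributed delay, even for $k=d=1$. In regression with independent curves, functionals of order one form the continuously additive model of [MWY13]. Its prediction rates are derived in [WanRup15] from an assumed eigenvalue decay, and estimation of the kernel is left open there. Chaos expansions are used in [BerKlu19], where the covariate is known to be a Brownian motion.

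Several of our tools have antecedents. Solving a backward equation to turn a time integral into a martingale goes back to [Zvonkin74]. Lemma 2.4 is a weighted form of the a priori estimate for linear backward stochastic equations [EPQ97]. Predictable weights are used against autoregressive bias in [DJM19], and for block thresholding see [Cai99].

We write $A\lesssim A'$ if $A\le CA'$, and $A\sim A'$ if also $A'\lesssim A$. Constants may depend on the fixed sets, indices and bounds, but not on the sample size or the individual model. Norms and scalar products of functions without subscript are those of $L^2$, and the Fourier transform is unitary. The coordinates of $f$ are estimated separately, so kernels are taken to be scalar from section 3 on.

## 2 Nonlinear stochastic delay equations

A *model* consists of a law for $X_0$ and a Borel functional $b$, bounded on bounded sets, for which the weak solutions of (1.1) do not explode. By localisation and Girsanov's theorem the solution is unique in law, and the segment process $(X_t)$ is Markovian.

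**2.1. Definition.** Let $(\omega,\xi,\xi_0)$ be the frequencies of $(u,x,y)\in\mathbb R^k\times\mathbb R^{kd}\times\mathbb R^d$. For $s,\beta,\alpha\in(0,\infty)$ put

$$\|F\|^2_{s,\beta,\alpha}:=\int\big(1+|\omega|^{2s}+|\xi|^{2\beta}+|\xi_0|^{2\alpha}\big)|\hat F|^2 .$$

For $\alpha=\infty$ the function $F$ depends on $(u,x)$ only and the variable $\xi_0$ is omitted. The Hilbert space $\mathcal H$ has the norm $\|f\|_{\mathcal H}^2:=\int\varpi|\hat f|^2$, where $\varpi$ is the product of $(1+|t|)\log^2(e+|t|)$ over all $(k+1)d$ coordinates $t$ of $(\xi,\xi_0)$.

The space $\mathcal H$ requires no regularity in the lags. Since $1/\varpi$ is integrable in $(\xi,\xi_0)$, we have $\int\sup_{x,y}|f(u,x,y)|^2du\lesssim\|f\|^2_{\mathcal H}$. Hence

$$Bf(z)=\langle f,\Phi(z)\rangle_{\mathcal H}\quad\text{with}\quad\sup_{z\in\mathcal C}\|\Phi(z)\|_{\mathcal H}<\infty .\tag{2.1}$$

If $kd/\beta+d/\alpha<2$, Young's inequality gives

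$$\|F\|_{\mathcal H}\lesssim\|F\|_{s,\beta,\alpha}.\tag{2.2}$$

For $\alpha=\infty$ the function on the left is multiplied by a fixed smooth cut-off in $y$.

**2.2. Definition.** Let $\mathcal C_D$ be the set of segments with values in $D$, and put

$$\mathcal G:=\{z\in\mathcal C_D:z(0)\in K\},\qquad n_T:=\#\{t\in2r\mathbb N_0:\ t+2r\le T,\ X_t\in\mathcal G\}.$$

For fixed $S,p>0$ the class $\mathcal P$ consists of all models such that

1. $b=Bf$ on $\mathcal C_D$ for a kernel with $\|f\|_{\mathcal H}\le S$;
2. $\mathbb P(n_T<pT)\le(pT)^{-1}$ for all $T>0$.

The subclass $\mathcal P(s,\beta,\alpha)$ is defined by the further condition

3. $f^\circ=F^\circ$ on $\Sigma\times D^{k+1}$ for some $F$ with $\|F\|_{s,\beta,\alpha}\le S$.

Theorem 4.1 will show that $f^\circ$ is determined on $\Sigma\times D^{k+1}$ by $b$.

By an *Itô process with bounded drift* we mean a process $dX=b(t)\,dt+dW$ on an interval $[t_0,t_1]$ of length at most $2r$, where $W$ is an $(\mathcal F_t)$-Brownian motion and $b$ is progressively measurable with $|b|\le\bar b$. If the bound only holds up to a stopping time and nothing later matters, we set the drift to zero afterwards. We write $\mathbb P_0$ for the Girsanov measure which agrees with $\mathbb P$ on $\mathcal F_{t_0}$ and removes the drift.

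**2.3. Lemma.** *Let $X$ be an Itô process with bounded drift.*

*(a) Given $\mathcal F_{t_0}$, the variable $X(t_1)$ has a density bounded by $C(t_1-t_0)^{-d/2}$.*

*(b) For bounded $\mathcal F_{t_1}$-measurable $A$ and bounded Borel $g$,*

$$\mathbb E_0[A\,g(X(t_1))\,|\,\mathcal F_{t_0}]^2\lesssim\mathbb E[A^2\,|\,\mathcal F_{t_0}]\,\min\big\{\|g\|_\infty^2,\ (t_1-t_0)^{-d/2}\|g\|^2\big\}.$$

*In particular $\mathbb P(E\,|\,\mathcal F_{t_0})\gtrsim\mathbb P_0(E\,|\,\mathcal F_{t_0})^2$ for $E\in\mathcal F_{t_1}$.*

*Proof.* Take $t_0=0$. Let $\gamma_t$ be the Gauss kernel and $\nu_t$ the law of $X(t)$ conditioned on an event in $\mathcal F_0$. Itô's formula for $(\gamma_{t-u}*g)(X(u))$ and the bound $|\nabla\gamma_t|\lesssim t^{-1/2}\gamma_{2t}$ give

$$\nu_t\le C\gamma_{2t}*\nu_0+C\int_0^t(t-u)^{-1/2}\gamma_{2(t-u)}*\nu_u\,du .$$

Iterate this inequality. The $m$-th term is at most $C(C'\sqrt t)^m\Gamma(1+m/2)^{-1}\gamma_{2t}*\nu_0$, and the mass of the remainder tends to zero. Thus $\nu_t\lesssim\gamma_{2t}*\nu_0$, which is (a).

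The density $M=d\mathbb P_0/d\mathbb P$ satisfies $M^2\le e^{2r\bar b^2}M'$, where $M'$ is the density of a measure under which $X$ has drift $-b$. The Cauchy-Schwarz inequality for $\mathbb E[A\cdot Mg(X(t_1))\,|\,\mathcal F_0]$, together with (a) under that measure, proves (b). $\square$

The exit time $\tau$ from $D$ is handled by a weight. With $c_R:=\pi/(2R)$ set

$$\varphi(x):=\prod_{\nu=1}^d\cos^2(c_Rx^\nu),\qquad\mathcal L:=\tfrac12\Delta+\nabla\log\varphi\cdot\nabla,\qquad\mathcal E_t(A):=\mathbb E\big[\mathbf 1_{\{\tau>t\}}\varphi(X(t))|A|^2\big].$$

In the variables $\eta_\nu=\sin(c_Rx^\nu)$ one has $\mathcal L=\frac{c_R^2}2\sum_\nu\big((1-\eta_\nu^2)\partial_{\eta_\nu}^2-5\eta_\nu\partial_{\eta_\nu}\big)$. So $\mathcal L$ preserves the polynomials in $\eta$ of any bounded degree. Moreover $\varphi^{1/2}$ is the Dirichlet ground state of $D$. The transition density $q_t$ of Brownian motion killed outside $D$ therefore satisfies (cf. [DavSim84])

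$$q_t(x,y)^2\gtrsim\varphi(x)\varphi(y),\quad x,y\in D,\tag{2.3}$$

uniformly for $t$ in compact subsets of $(0,\infty)$.

**2.4. Lemma.** *Let $X$ be an Itô process with bounded drift and $X(t_0)\in D$. Let $A$ and $Z$ be bounded adapted processes with $dA=Z\cdot(dX-\nabla\log\varphi(X)\,dt)$ before $\tau$. Then*

$$\mathcal E_{t_1}(A(t_1))\gtrsim\mathcal E_{t_0}(A(t_0))+\int_{t_0}^{t_1}\mathcal E_t(Z(t))\,dt .$$

*Proof.* Completing the square in each coordinate shows

$$\frac{\frac12\Delta\varphi+b\cdot\nabla\varphi}{\varphi}=\sum_\nu\big(c_R^2\tan^2(c_Rx^\nu)-c_R^2-2c_Rb^\nu\tan(c_Rx^\nu)\big)\ge-dc_R^2-\bar b^2 .$$

In Itô's formula for $\varphi(X)A^2$ the covariation $2AZ\cdot\nabla\varphi$ cancels the term containing $\nabla\log\varphi$. The remaining drift is

$$A^2\big(\tfrac12\Delta\varphi+b\cdot\nabla\varphi\big)+2\varphi A\,Z\cdot b+\varphi|Z|^2\ge-C\varphi A^2+\tfrac12\varphi|Z|^2$$

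with $C=dc_R^2+3\bar b^2$. The martingale part has a bounded integrand. Multiply by $e^{Ct}$, stop at $\tau$, where $\varphi$ vanishes, and take expectations. $\square$

Condition 2 of Definition 2.2 is easy to check. Case (a) below includes the stable affine equations and damped equations with bounded feedback, such as those of Mackey-Glass or Hopfield type.

**2.5. Proposition.** *Suppose $\mathbb E\|X_0\|_\infty<\infty$ and one of the following:*

*(a) $b$ is the sum of a bounded functional and a continuous linear functional whose deterministic delay equation is exponentially stable;*

*(b) $b$ is bounded and $b(z)\cdot z(0)\le-|z(0)|$ whenever $|z(0)|\ge R_0$.*

*Then condition 2 holds for all small $p$, uniformly under common bounds in these assumptions.*

*Proof.* In case (a) let $\mathcal S(t)$ be the linear solution semigroup, with $\|\mathcal S(t)\|\lesssim e^{-\delta t}$, and use the equivalent norm $\mathcal V(z):=\sup_{t\ge0}e^{\delta t}\|\mathcal S(t)z\|_\infty$. Gronwall's lemma gives

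$$\mathcal V(X_{t+2r})\le e^{-2r\delta}\mathcal V(X_t)+C\Big(1+\sup_{t\le t'\le t+2r}|W(t')-W(t)|\Big).$$

In case (b) put $\mathcal V(z):=(1+|z(0)|^2)^{1/2}$. The drift of $\mathcal V(X_t)$ is bounded, and it is below $-\frac12$ for large $|X(t)|$. The increments of $X$ over time $2r$ have uniformly Gaussian tails.

In both cases we obtain, for $t\in2r\mathbb N_0$,

$$\mathcal V(X_{t+2r})\le\mathcal V(X_t)-c+C\,\mathbf 1\{\mathcal V(X_t)\le C\}+\zeta_t,$$

with $c>0$ and martingale differences $\zeta_t$ of bounded variance. By Lemma 2.3(b), applied up to the exit from a large cube, the indicator is $\lesssim\mathbb P(X_{t+2r}\in\mathcal G\,|\,\mathcal F_t)$. Summation yields, for $T\ge8r$,

$$0\le\mathcal V(X_0)-c'T+C'n_T+M_T,\qquad\mathbb E M_T^2\lesssim T .$$

The inequalities of Markov and Chebyshev give the claim. For $T<8r$ it is trivial once $p\le1/(8r)$. $\square$

## 3 Convergence of the empirical covariance

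Consider a model in $\mathcal P$, and let $f$ be the $\nu$-th coordinate of its kernel.

**3.1. Definition.** Let $\sigma_1<\sigma_2<\dots$ be the times in $2r\mathbb N_0$ at which the segment lies in $\mathcal G$, and put $z_i:=X_{\sigma_i}$. Let $\tau_i$ be the minimum of $\sigma_i+2r$ and the first exit from $D$ after $\sigma_i$. The path on $[\sigma_i,\tau_i]$ is the $i$-th *episode*. Define

$$Q_i:=\int_{\sigma_i}^{\tau_i}\Phi(X_t)\otimes\Phi(X_t)\,dt,\qquad Y_i:=\int_{\sigma_i}^{\tau_i}\Phi(X_t)\,dX^\nu(t).$$

The first $n_T$ episodes are observed by time $T$. If there are only finitely many episodes, we continue the sequence with those of independent solutions started at the zero segment. Then $(z_i)$ is a Markov chain on $\mathcal G$, whose transition kernel we call $\Pi$.

Let $\mathcal A_i$ be generated by $z_1,\dots,z_i$ and the first $i-1$ episodes. Given $\mathcal A_i$, the law of the $i$-th episode and of $z_{i+1}$ depends on $z_i$ only. During an episode the drift is given by (2.1). Thus $Y_i=Q_if+\rho_i$ with $\rho_i=\int_{\sigma_i}^{\tau_i}\Phi(X_t)\,dW^\nu(t)$, and

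$$\mathbb E\big[\exp\big(\langle\theta,\rho_i\rangle_{\mathcal H}-\tfrac12\langle Q_i\theta,\theta\rangle_{\mathcal H}\big)\,\big|\,\mathcal A_i\big]=1\tag{3.1}$$

for every $\mathcal A_i$-measurable $\theta\in\mathcal H$.

**3.2. Lemma.** *The chain $(z_i)$ has an invariant law $\pi$, and $\sup_z\|\Pi^m(z,\cdot)-\pi\|_{TV}\le e^{-cm}$ with $c>0$ uniform over $\mathcal P$.*

*Proof.* Let $\pi_0$ be the law of a Brownian segment which starts uniformly in $K$ and is conditioned to lie in $\mathcal G$. For $z\in\mathcal G$ and $E\subset\mathcal G$ consider the event $\{\tau>2r,\ X(r)\in K,\ X_{2r}\in E\}$. By (2.3) its probability for Brownian motion started at $z(0)$ is $\gtrsim\pi_0(E)$. Lemma 2.3(b) gives $\Pi(z,E)\ge c'\pi_0(E)^2$.

Either $E$ or its complement has $\pi_0$-measure at least $\frac12$. Hence $|\Pi(z,E)-\Pi(z',E)|\le1-c'/4$ for all $z,z',E$. So $\Pi$ is a strict contraction in total variation. $\square$

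The *covariance operator* is $Q:=\mathbb E_\pi[Q_1]$, the expectation being taken for the solution with initial law $\pi$. It acts on $\mathcal H$. We measure the error of its empirical version relative to

$$G:=Q+\mu\,\mathrm{Id},\qquad\mu:=(\log n)^5/n .$$

**3.3. Theorem.** *If $I\subset\{1,\dots,n\}$ consists of at least $n/(32\log^2n)$ consecutive indices, then, in operator norm,*

$$\mathbb P\Big(\Big\|G^{-1/2}\Big(\frac1{|I|}\sum_{i\in I}Q_i-Q\Big)G^{-1/2}\Big\|>\frac15\Big)\lesssim n^{-3}.$$

*Proof.* We use the following consequence of the operator Bernstein inequality with intrinsic dimension ([Tropp15, Thm. 7.7.1], and [Minsker17] for Hilbert spaces). Let $\tilde Q_1,\dots,\tilde Q_l$ be independent, identically distributed positive operators with mean at most $\mathrm{Id}$ and trace at most $\Lambda$, where $\Lambda\ge1$. Then their average deviates from its mean by more than $\frac1{10}$ with probability at most $C\Lambda e^{-cl/\Lambda}$.

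The operators $\tilde Q_i:=G^{-1/2}Q_iG^{-1/2}$ have trace at most $\Lambda:=C/\mu$ by (2.1), and their mean under $\pi$ is at most $\mathrm{Id}$. Choose $m\sim\log n$ such that the bound of Lemma 3.2 for $m-1$ steps is at most $n^{-5}$.

The first $m$ indices of $I$ contribute $O(m\Lambda/|I|)=O(\log^{-2}n)$ to the deviation. Split the others into their residue classes modulo $m$. Within one class, the joint law of the $\tilde Q_i$ is within $n^{-4}$ in total variation of that of independent copies under $\pi$. Each class has $l\gtrsim n/\log^3n$ elements, so that $l/\Lambda\gtrsim\log^2n$. For large $n$ the probability in question is therefore $\lesssim m(n^{-4}+ne^{-c\log^2n})\lesssim n^{-3}$. $\square$

## 4 The covariance operator and the heat equation

Put

$$\|\Psi\|_*^2:=\int\prod_{i=1}^k\Big(1+|\xi_i|^2+\frac{\omega_i^2}{1+|\xi_i|^2}\Big)|\hat\Psi(\omega,\xi,\xi_0)|^2 .$$

For a compact set $U'\subset\Sigma$ and a compact cube $K'\subset D$, let $\mathcal T$ be the space of all $\Psi$ with $\|\Psi\|_*<\infty$ which are supported in $U'\times K'^{\,k+1}$ and satisfy $\int\Psi\,dx_i=0$ for $i=1,\dots,k$.

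**4.1. Theorem.** *Let $X$ be an Itô process on $[-r,0]$ with $X(-r)\in D$ and drift bounded until $\tau$, and put $c_0:=\mathbb E\varphi(X(-r))$. Then for every kernel $h$ which is bounded or lies in $\mathcal H$,*

$$c_0\,\langle h,\Psi\rangle^2\lesssim\|\Psi\|_*^2\ \mathbb E\big[\mathbf 1_{\{\tau>0\}}Bh(X_0)^2\big],\qquad\Psi\in\mathcal T .$$

*The constant depends only on $d,k,r,D,U',K'$ and the bound on the drift.*

*Proof.* By (2.1) and density it suffices to treat bounded $h$. Multiplication by a smooth function of one lag is bounded for $\|\cdot\|_*$. By a partition of unity we may thus assume $U'=J_1\times\dots\times J_k$, where the ordered compact intervals $J_i$ have distance at least $\delta>0$ from each other and from $-r$ and $0$. Put $a_i:=\max J_i$ and $a_0:=-r$.

Let $\mathcal T_i$ be the Hilbert space of functions $\psi(t,x)$ supported in $J_i\times K'$ with $\int\psi\,dx=0$, with squared norm

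$$\int\big(\|\psi(t)\|_{H^1}^2+\|\partial_t\psi(t)\|^2_{H^{-1}}\big)\,dt .$$

Then $\mathcal T=\mathcal T_1\otimes\dots\otimes\mathcal T_k\otimes L^2(K')$. For a bounded function $g$ of $j$ pairs $(u_i,x_i)$, let $|g|_j$ be the norm of the functional $\langle g,\cdot\rangle$ on $\mathcal T_1\otimes\dots\otimes\mathcal T_j$. It is at most the $L^2$-norm of $g$ on $\prod_{i\le j}(J_i\times K')$, and $|\cdot|_0$ is the absolute value.

Write $\Sigma_i(t):=\{-r<u_1<\dots<u_i<t\}$ and $\mathbf X(u):=(u_1,X(u_1),\dots,u_i,X(u_i))$. Call a random variable *of order $j$ at time $t$* if it has the form

$$A=h_0(X(t))+\sum_{i=1}^j\int_{\Sigma_i(t)}h_i(\mathbf X(u);X(t))\,du$$

with bounded Borel kernels, and call $h_j$ its top kernel. We prove by induction on $j$ that for every compact cube $K''\subset D$, uniformly in $t\in[a_j+\delta,0]$ and in $A$,

$$c_0\int_{K''}|h_j(\cdot\,;y)|_j^2\,dy\lesssim\mathcal E_t(A).\tag{4.1}$$

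The case $j=k$, $t=0$ gives the theorem by the Cauchy-Schwarz inequality in $y$.

*Step 1: freezing the present state.* Let $-r\le t'\le t-\delta$. On $\{\tau>t'\}$ let $A^y$ be the mean of $A$ when the path on $[t',t]$ is replaced by a Brownian bridge from $X(t')$ to $y$ conditioned to stay in $D$. For bounded $g$ supported in $K''$,

$$\mathbb E_0[\mathbf 1_{\{\tau>t\}}A\,g(X(t))\,|\,\mathcal F_{t'}]=\mathbf 1_{\{\tau>t'\}}\int q_{t-t'}(X(t'),y)\,A^y\,g(y)\,dy .$$

Apply Lemma 2.3(b) and take the supremum over a countable dense set of such $g$ in the unit ball of $L^2(K'')$. This gives

$$\mathbf 1_{\{\tau>t'\}}\int_{K''}q_{t-t'}(X(t'),y)^2(A^y)^2\,dy\lesssim\mathbb E\big[\mathbf 1_{\{\tau>t,\,X(t)\in K''\}}A^2\,\big|\,\mathcal F_{t'}\big].$$

Since $\varphi\gtrsim1$ on $K''$, the bound (2.3) implies

$$\int_{K''}\mathcal E_{t'}(A^y)\,dy\lesssim\mathcal E_t(A).\tag{4.2}$$

For $j=0$ and $t'=-r$ we have $A^y=h_0(y)$, and (4.2) is (4.1).

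For $j\ge1$ take $t'=t-\delta\ge a_j$. Split each integral in $A$ according to the number of lags below $t'$. This shows that $A^y$ is of order $j$ at time $t'$. Its top kernel is $h_j(\cdot\,;y)$, which does not depend on $X(t')$. By (4.2) it remains to prove

$$c_0\,|g|_j^2\lesssim\mathcal E_{t'}(A')\tag{4.3}$$

for every $A'$ of order $j$ at time $t'$ with kernels $g_0,\dots,g_{j-1},g$, where $g$ does not depend on the present state.

*Step 2: lowering the order.* The joint laws of $X$ at distinct times in $(-r,0]$ are absolutely continuous. Both sides of (4.3) are therefore continuous under bounded almost everywhere convergence of the kernels. So we may assume that all kernels are polynomials in the lags and in the sines $\eta_\nu$ of all state variables.

Put $v_j(\mathbf x;t,x):=g(\mathbf x)$, and for $i=j-1,\dots,0$ solve

$$(\partial_t+\mathcal L)\,v_i(\mathbf x;t,x)=-v_{i+1}(\mathbf x,t,x;\,t,x),\qquad v_i(\mathbf x;t',x)=g_i(\mathbf x;x).\tag{4.4}$$

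Here $t$ is now a running time, $\mathbf x$ stands for $i$ pairs, and $\mathcal L$ acts on $x$. These are linear ordinary differential equations in finite-dimensional spaces of polynomials, so they have smooth solutions. Define

$$A(t):=v_0(t,X(t))+\sum_{i=1}^j\int_{\Sigma_i(t)}v_i(\mathbf X(u);t,X(t))\,du,$$

so that $A(t')=A'$. In Itô's formula, the growth of $\Sigma_{i+1}(t)$ contributes the integral of $v_{i+1}(\mathbf X(u),t,X(t);t,X(t))$ over $\Sigma_i(t)$. By (4.4) it cancels the integral of $(\partial_t+\mathcal L)v_i$. We are left with $dA=Z\cdot(dX-\nabla\log\varphi(X)\,dt)$ before $\tau$, where

$$Z(t)=\nabla v_0(t,X(t))+\sum_{i=1}^{j-1}\int_{\Sigma_i(t)}\nabla v_i(\mathbf X(u);t,X(t))\,du .$$

The term $i=j$ is absent because $v_j$ does not depend on $x$. Each coordinate of $Z(t)$ is thus of order $j-1$ at time $t$.

Let $K^+\subset D$ be a compact cube with $K'$ in its interior. Every $t\in J_j$ satisfies $a_{j-1}+\delta\le t\le t'$. Lemma 2.4 and the induction hypothesis yield

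$$\mathcal E_{t'}(A')\gtrsim\int_{J_j}\mathcal E_t(Z(t))\,dt\gtrsim c_0\int_{J_j}\int_{K^+}|\nabla v_{j-1}(\cdot\,;t,x)|_{j-1}^2\,dx\,dt .\tag{4.5}$$

*Step 3: recovering the kernel.* For smooth $v(t,x)$ and $\psi\in\mathcal T_j$, partial integration gives

$$\langle(\partial_t+\mathcal L)v,\psi\rangle=-\langle v,\partial_t\psi\rangle-\tfrac12\langle\nabla v,\nabla\psi\rangle+\langle\nabla\log\varphi\cdot\nabla v,\psi\rangle .$$

The distribution $\partial_t\psi(t)$ is supported in $K'$ and annihilates constants. In the first term we may therefore subtract from $v(t)$ its mean over $K^+$ and multiply by a cut-off function supported in $K^+$. Poincaré's inequality then shows

$$|\langle(\partial_t+\mathcal L)v,\psi\rangle|\lesssim\|\nabla v\|_{L^2(J_j\times K^+)}\|\psi\|_{\mathcal T_j}.$$

Apply this to $v=\langle v_{j-1}(\cdot\,;t,x),e\rangle$, where $e$ runs through an orthonormal basis of $\mathcal T_1\otimes\dots\otimes\mathcal T_{j-1}$, and sum the squared dual norms. Since $g=-(\partial_t+\mathcal L)v_{j-1}$, we find that $|g|_j^2$ is at most a constant times the last integral in (4.5). This proves (4.3) and completes the induction. $\square$

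**4.2. Corollary.** *Uniformly over $\mathcal P$,*

$$\langle h,\Psi\rangle^2\lesssim\|\Psi\|_*^2\,\langle Qh,h\rangle_{\mathcal H},\qquad h\in\mathcal H,\ \Psi\in\mathcal T .$$

*Proof.* We have $\langle Qh,h\rangle_{\mathcal H}\ge\int_r^{2r}\mathbb E_\pi[\mathbf 1_{\{\tau>t\}}Bh(X_t)^2]\,dt$. Apply Theorem 4.1 on $[t-r,t]$, conditionally on $\{\tau>t-r\}$. The resulting factor is $\mathbb E_\pi[\mathbf 1_{\{\tau>t-r\}}\varphi(X(t-r))]$. By Lemma 2.4 with $A=1$ it is $\gtrsim\min_K\varphi>0$. $\square$

The converse estimate has the same symbol away from $\xi_i=0$.

**4.3. Proposition.** *Let $X$ be an Itô process with bounded drift on $[-r,0]$. Let $h$ be a compactly supported $C^2$-kernel whose lags are confined to a fixed compact box $J_1\times\dots\times J_k\subset\Sigma$. Then*

$$\mathbb E[Bh(X_0)^2]\lesssim\int\prod_{i=1}^k\Big(|\xi_i|^2+\frac{\omega_i^2}{|\xi_i|^2}\Big)^{-1}|\hat h|^2 .$$

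*Proof.* Keep the notation $a_i$ and write $J_i=[a,a_i]$. For $g\in C_c^2$ supported in $J_i\times\mathbb R^d$ put $v(t):=\int_t^\infty\gamma_{t'-t}*g(t')\,dt'$. Then $(\partial_t+\frac12\Delta)v=-g$ and

$$\int_{J_i}g(t,X(t))\,dt=v(a,X(a))+\int_{J_i}\nabla v(t,X(t))\cdot dX(t).$$

By Lemma 2.3(a), the second moment given $\mathcal F_{a_{i-1}}$ is $\lesssim\|v(a)\|^2+\int_{J_i}\|\nabla v(t)\|^2dt$. Before time $a$ the function $v$ solves the homogeneous equation, whence $\|v(a)\|^2=\int_{-\infty}^a\|\nabla v(t)\|^2dt$. Plancherel's formula now gives

$$\mathbb E\Big[\Big|\int_{J_i}g(t,X(t))\,dt\Big|^2\,\Big|\,\mathcal F_{a_{i-1}}\Big]\lesssim\int\frac{|\xi|^2}{\omega^2+|\xi|^4}|\hat g(\omega,\xi)|^2 .\tag{4.6}$$

Conditioning on $\mathcal F_{a_k}$ and Lemma 2.3(a) replace $X(0)$ in $\mathbb E[Bh(X_0)^2]$ by integration over $y$. Next apply (4.6) with $i=k$, where $g$ is the $\mathcal F_{a_{k-1}}$-measurable integral over the first $k-1$ lags. For fixed frequencies $\hat g$ is an integral of the same kind with one lag less. Repeating the argument proves the claim. $\square$

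## 5 Construction of the estimator

We have to solve an equation whose operator is estimated from the same path as its right-hand side. The following iteration ensures that each noise term is multiplied only by operators computed from earlier data.

Let $n$ be large and $j^*:=\lceil\log_2n\rceil$. From the first $n$ episodes form consecutive batches $I_0,I_1,\dots,I_{j^*}$ in chronological order, with $|I_0|=\lfloor n/2\rfloor$ and $|I_j|=\lfloor n/(4j^2)\rfloor$. Let $\bar Q_j,\bar Y_j,\bar\rho_j$ be the batch averages and $G_j:=\bar Q_j+\mu\,\mathrm{Id}$. Define

$$f_{j^*+1}:=0,\qquad f_j:=f_{j+1}+G_0^{-1}(\bar Y_j-G_jf_{j+1})\quad(j=j^*,\dots,1),\qquad\tilde f:=f_1 .$$

**5.1. Theorem.** *For every model in $\mathcal P$ and every subspace $V\subset\mathcal T$ of dimension $m$, with probability at least $1-Cn^{-2}$,*

$$\langle\tilde f-f,\Psi\rangle^2\le C\,\frac{m+(\log n)^5}{n}\,\|\Psi\|_*^2\qquad\text{for all }\Psi\in V .$$

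*The constant does not depend on the model or on $V$.*

*Proof.* By Theorem 3.3 the event $\Omega$ that $\|G^{-1/2}(G_j-G)G^{-1/2}\|\le\frac15$ for all $j$ has probability at least $1-Cn^{-2}$. Put

$$\Gamma_0:=G^{1/2}G_0^{-1}G^{1/2},\qquad\Gamma_j:=\Gamma_0G^{-1/2}(G_0-G_j)G^{-1/2},\qquad\Xi_j:=\Gamma_1\cdots\Gamma_{j-1}\Gamma_0$$

for $j\ge1$. On $\Omega$ we have $\|\Gamma_0\|\le\frac54$ and $\|\Gamma_j\|\le\frac12$, so $\|\Xi_j\|\lesssim2^{-j}$.

Since $\bar Y_j=G_jf-\mu f+\bar\rho_j$, the errors $e_j:=G^{1/2}(f_j-f)$ satisfy $e_j=\Gamma_je_{j+1}+\Gamma_0G^{-1/2}(\bar\rho_j-\mu f)$. Therefore

$$e_1=-\Gamma_1\cdots\Gamma_{j^*}G^{1/2}f-\mu\sum_{j=1}^{j^*}\Xi_jG^{-1/2}f+\mathcal N,\qquad\mathcal N:=\sum_{j=1}^{j^*}\Xi_jG^{-1/2}\bar\rho_j .\tag{5.1}$$

On $\Omega$ the first two terms have $\mathcal H$-norm $\lesssim n^{-1}+\sqrt\mu$.

For $\theta\in\mathcal H$ the vector $\theta_j:=G^{-1/2}\Xi_j^*\theta$ depends only on the batches before $I_j$. Successive conditioning in (3.1) gives $\mathbb E\exp(\langle\theta,\mathcal N\rangle_{\mathcal H}-\frac12v(\theta))=1$, where

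$$v(\theta):=\sum_j|I_j|^{-1}\langle\bar Q_j\theta_j,\theta_j\rangle_{\mathcal H}.$$

On $\Omega$ we have $v(\theta)\le\frac65\sum_j|I_j|^{-1}\|\Xi_j\|^2\|\theta\|_{\mathcal H}^2\le C_1\|\theta\|_{\mathcal H}^2/n$. Hence

$$\mathbb E\big[\mathbf 1_\Omega\,e^{\langle\theta,\mathcal N\rangle_{\mathcal H}}\big]\le e^{C_1\|\theta\|_{\mathcal H}^2/(2n)} .$$

Let $P$ be a deterministic orthogonal projection in $\mathcal H$ of rank at most $m$. Integrating $\theta$ against the centred normal law with covariance $\frac n{2C_1}P$ yields

$$\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\frac n{4C_1}\|P\mathcal N\|^2_{\mathcal H}\Big)\Big]\le2^{m/2}.$$

So $\|P\mathcal N\|_{\mathcal H}^2\lesssim(m+\log n)/n$ on $\Omega$, except on an event of probability $n^{-2}$.

By Corollary 4.2 there is a deterministic linear map $\Psi\mapsto\theta_\Psi$ with $\langle h,\Psi\rangle=\langle G^{1/2}h,\theta_\Psi\rangle_{\mathcal H}$ and $\|\theta_\Psi\|_{\mathcal H}\lesssim\|\Psi\|_*$. Let $P$ project onto the image of $V$. Then $|\langle\tilde f-f,\Psi\rangle|\lesssim\|Pe_1\|_{\mathcal H}\|\Psi\|_*$ for $\Psi\in V$, and (5.1) finishes the proof. $\square$

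The estimator $\tilde f$ is hardly regularised. Smoothing is done in a second step.

**5.2. Definition.** Take compactly supported orthonormal wavelet bases of $L^2(\mathbb R)$ and $L^2(\mathbb R^d)$ of Hölder regularity $\bar s>2$ (cf. [HKPT98]). Level $0$ consists of the scaling functions, and level $j\ge1$ of wavelets of width $\sim2^{-j}$. A product

$$\chi(y)\prod_{\nu=1}^k\theta_\nu(u_\nu)\zeta_\nu(x_\nu)\tag{5.2}$$

of basis functions has level $\mathbf j=(i_1,\dots,i_k,j_1,\dots,j_k,l)$ if $\theta_\nu,\zeta_\nu,\chi$ have levels $i_\nu,j_\nu,l$. Let $V_{\mathbf j}$ be spanned by the products of level $\mathbf j$ whose support meets $O$, and let $P_{\mathbf j}$ be the orthogonal projection onto it. The coarsest width is chosen so small that all these supports lie in a fixed set $U'\times K'^{\,k+1}$ as in section 4, with $K\subset K'$. Put

$$m_{\mathbf j}:=2^{dl}\prod_\nu2^{i_\nu+dj_\nu},\qquad\Lambda_{\mathbf j}:=\prod_\nu\big(4^{j_\nu}+4^{i_\nu-j_\nu}\big),\qquad v_{\mathbf j}:=\Lambda_{\mathbf j}\,\frac{m_{\mathbf j}+(\log T)^5}{T}.$$

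Clearly $\dim V_{\mathbf j}\lesssim m_{\mathbf j}$. For $\Psi\in V_{\mathbf j}$ we have $\langle h^\circ,\Psi\rangle=\langle h,\Psi^w\rangle$, where $\Psi^w\in\mathcal T$ arises by replacing each factor $\zeta_\nu$ with $\zeta_\nu-w\int\zeta_\nu$. This changes only the finitely many factors of level $0$.

On the span of one level, Bernstein's inequality and the vanishing moments give $\|\theta'\|\lesssim2^i\|\theta\|$ and $\|\zeta-w\int\zeta\|_{H^{\pm1}}\lesssim2^{\pm j}\|\zeta\|$. The form $\|\cdot\|_*^2$ is a sum of $2^k$ tensor products of these forms and $L^2$-forms. Consequently

$$\|\Psi^w\|_*^2\lesssim\Lambda_{\mathbf j}\|\Psi\|^2,\qquad\Psi\in V_{\mathbf j}.$$

Take $n:=\lfloor pT\rfloor$. Only $O((\log T)^{2k+1})$ levels have $v_{\mathbf j}\le1$. By Theorem 5.1 there is a constant $C_*$ such that, with probability $1-O(T^{-1})$,

$$\|P_{\mathbf j}(\tilde f^\circ-f^\circ)\|^2\le C_*v_{\mathbf j}\quad\text{whenever }v_{\mathbf j}\le1 .\tag{5.3}$$

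To define $\hat F_T$, restrict the function

$$\sum_{\mathbf j:\,v_{\mathbf j}\le1}P_{\mathbf j}\tilde f^\circ\ \mathbf 1\big\{\|P_{\mathbf j}\tilde f^\circ\|^2>4C_*v_{\mathbf j}\big\}$$

to $O$ and project it onto a fixed ball of $L^2(O)$ containing all $f^\circ$ with $\|f\|_{\mathcal H}\le S$. If $n_T<n$, put $\hat F_T:=0$ instead.

**5.3. Proposition.** *Uniformly over $\mathcal P$, as $T\to\infty$,*

$$\mathbb E\big[\|\hat F_T-f^\circ\|_{L^2(O)}^2\big]\lesssim\sum_{\mathbf j}\min\{\|P_{\mathbf j}f^\circ\|^2,v_{\mathbf j}\}+T^{-1}.$$

*Proof.* The loss is bounded, so the event that $n_T<n$ or (5.3) fails contributes $O(T^{-1})$. Assume the contrary event, and note that $f^\circ=\sum_{\mathbf j}P_{\mathbf j}f^\circ$ on $O$.

A retained block has squared error at most $C_*v_{\mathbf j}$, and $C_*v_{\mathbf j}\le\|P_{\mathbf j}f^\circ\|^2$ by the triangle inequality. A discarded block has squared error $\|P_{\mathbf j}f^\circ\|^2$. This is at most $9C_*v_{\mathbf j}$ if $v_{\mathbf j}\le1$, and it is $\lesssim1<v_{\mathbf j}$ otherwise. The blocks are orthogonal, and neither restriction nor projection increases the error. $\square$

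**5.4. Theorem.** *For all $s,\beta\in(0,\bar s)$ and $\alpha\in(0,\bar s)\cup\{\infty\}$, with $\varepsilon_T$ from (1.3),*

$$\sup_{\mathcal P(s,\beta,\alpha)}\mathbb E\big[\|\hat F_T-f^\circ\|^2_{L^2(O)}\big]\lesssim\varepsilon_T^2\qquad(T\to\infty).$$

*Proof.* Put $N:=\varepsilon_T^{-1/s}$, $M:=\varepsilon_T^{-1/\beta}$ and $L:=\varepsilon_T^{-1/\alpha}$. Let $\mathcal J$ be the set of levels with $2^l\le L$ and $2^{i_\nu}\le N$, $2^{j_\nu}\le M$ for all $\nu$.

After multiplication by a smooth cut-off in $x$ which equals one on $D^k$, the function $F^\circ$ has $\|\cdot\|_{s,\beta,\alpha}$-norm $\lesssim S$. Jackson's inequality in each variable gives

$$\sum_{\mathbf j\notin\mathcal J}\|P_{\mathbf j}f^\circ\|^2\lesssim N^{-2s}+M^{-2\beta}+L^{-2\alpha}\lesssim\varepsilon_T^2 .$$

For $\alpha=\infty$ the term $L^{-2\alpha}$ is absent, because all blocks with $l\ge1$ vanish.

Summing geometric series we get $\sum_{\mathcal J}\Lambda_{\mathbf j}m_{\mathbf j}\sim L^d\Theta^k$, where

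$$\Theta:=NM^{d+2}+N^3\sum_{1\le2^j\le M}2^{(d-2)j}.$$

The last sum is of order $1$, $\log M$ or $M^{d-2}$ for $d=1$, $d=2$ or $d\ge3$. For $d=2$ and $\beta<2s$ the first term of $\Theta$ dominates by a power of $T$. In all cases $\Theta\sim\ell_T\varepsilon_T^{-\kappa}$, so that by (1.3)

$$L^d\Theta^k/T\sim\varepsilon_T^2 .\tag{5.4}$$

Finally $\sum_{\mathcal J}\Lambda_{\mathbf j}\lesssim(\log T)^{2k+1}\max(N,M)^{2k}$, whereas $\Theta\ge N\max(N,M)^2$. Since $N$ grows like a power of $T$, the term $(\log T)^5$ in $v_{\mathbf j}$ is negligible. Hence $\sum_{\mathcal J}v_{\mathbf j}\lesssim\varepsilon_T^2$, and Proposition 5.3 applies. $\square$

**5.5. Remark.**

- The estimator uses $k$, $S$, $p$ and $\bar s$, but not $s$, $\beta$ or $\alpha$.
- Suppose in addition that $f^\circ$ is affine in each $x_\nu$ and free of $y$, as for a Volterra polynomial of degree $k$. Then only blocks with $j_1=\dots=j_k=l=0$ are nonzero, and Proposition 5.3 gives the upper rate $T^{-s/(2s+3k)}$ in every dimension. For $k=1$ this is the rate of [Reiß00], here on compact subsets of $(-r,0)$.

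## 6 Asymptotic lower bounds

Fix a smooth bounded vector field $b_0$ on $\mathbb R^d$ which vanishes on $D$ and satisfies $b_0(x)\cdot x\le-2|x|$ for large $|x|$. For a scalar kernel $h$ with $\sup_z|Bh(z)|\le1$, let $\mathbb P_h$ be the model with drift

$$b(z)=b_0(z(0))+Bh(z)\,(1,0,\dots,0),$$

whose initial segment is a Brownian path started at $X(-r)=0$. Under $\mathbb P_h$ the process has bounded drift on all of $[-r,\infty)$. By Proposition 2.5(b) there is $p_0>0$ such that all these models satisfy condition 2 for $p\le p_0$.

**6.1. Theorem.** *Let $s,\beta,S>0$ and $\alpha\in(0,\infty]$ with $kd/\beta+d/\alpha<2$, and let $p\le p_0$. Then*

$$\inf_{F_T}\ \sup_{\mathcal P(s,\beta,\alpha)}\mathbb E\big[\|F_T-f^\circ\|^2_{L^2(O)}\big]\gtrsim\varepsilon_T^2\qquad(T\to\infty),$$

*where the infimum is taken over all estimators based on $(X(t),-r\le t\le T)$.*

*Proof.* We use Assouad's method (cf. [Tsybakov09]) on a cube which extends over all spatial scales. Fix a nondegenerate box $J_1\times\dots\times J_k\subset U$ and take $N,M,L$ as before.

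Let $\mathcal B$ be the set of products (5.2) supported in $J_1\times\dots\times J_k\times K^{k+1}$ whose levels satisfy

$$i_\nu=\lfloor\log_2N\rfloor,\qquad l=\lfloor\log_2L\rfloor,\qquad j_0\le j_\nu\le\log_2M .$$

Here $j_0\ge1$ is fixed such that $K$ contains the supports of $\sim2^{dj}$ wavelets of each level $j\ge j_0$. For $\alpha=\infty$ the factor $\chi$ is instead a fixed smooth cut-off equal to one on $D$. The elements of $\mathcal B$ are orthogonal in $L^2(O)$ with norms $\sim1$.

For $e\in\mathcal B$ of level $\mathbf j$ put $a_e:=(\delta\Lambda_{\mathbf j}/T)^{1/2}$, and define

$$h_\sigma:=\sum_{e\in\mathcal B}\sigma_ea_e\,e,\qquad\sigma\in\{-1,1\}^{\mathcal B}.$$

The summation leading to (5.4) gives $\sum_ea_e^2\sim\delta L^d\Theta^k/T\sim\delta\varepsilon_T^2$. Bernstein's inequality implies

$$\|h_\sigma\|_{s,\beta,\alpha}^2\lesssim\varepsilon_T^{-2}\sum_ea_e^2\lesssim\delta,$$

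where $\chi$ is omitted if $\alpha=\infty$. By (2.1) and (2.2), all $\mathbb P_{h_\sigma}$ are defined and belong to $\mathcal P(s,\beta,\alpha)$ if the constant $\delta$ is small.

Wavelets $\theta$ and $\zeta$ of levels $i,j\ge1$ have mean zero, so scaling gives

$$\int\frac{|\hat\theta(\omega)|^2|\hat\zeta(\xi)|^2}{|\xi|^2+\omega^2/|\xi|^2}\le\min\Big\{\int\frac{|\hat\zeta|^2}{|\xi|^2},\ \int\frac{|\hat\theta|^2}{\omega^2}\int|\xi|^2|\hat\zeta|^2\Big\}\lesssim\frac1{4^j+4^{i-j}} .$$

Proposition 4.3 therefore shows $\mathbb E_{h_\sigma}[Be(X_t)^2]\lesssim\Lambda_{\mathbf j}^{-1}$ for all $t\ge0$. If $\sigma$ and $\sigma'$ differ only at $e$, then by Girsanov's theorem the Kullback-Leibler divergence of the observations is

$$2a_e^2\int_0^T\mathbb E_{h_\sigma}[Be(X_t)^2]\,dt\lesssim\delta .$$

For small $\delta$, Pinsker's inequality bounds the total variation distance by $\frac12$. Under the uniform prior on $\sigma$, every guess of $\sigma_e$ thus errs with probability at least $\frac14$.

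Since $e$ has integral zero in each $x_\nu$, we have $\langle h_\sigma^\circ,e\rangle_{L^2(O)}=\sigma_ea_e\|e\|^2_{L^2(O)}$. Guess $\sigma_e$ by the sign of $\langle F_T,e\rangle_{L^2(O)}$. Bessel's inequality then bounds the Bayes risk of $F_T$ from below by a multiple of $\sum_ea_e^2\sim\varepsilon_T^2$. $\square$

A path rarely visits two distant states at almost the same time. This is why the loss has been restricted to a compact subset of $\Sigma$.

**6.2. Proposition.** *Let $s,\beta,S>0$, $\alpha\in(0,\infty]$ and $p\le p_0$. If $k\ge2$ or $\alpha<\infty$, then*

$$\inf_{F_T}\ \sup_{\mathcal P(s,\beta,\alpha)}\mathbb E\big[\|F_T-f^\circ\|^2_{L^2(\Sigma\times K^{k+1})}\big]\gtrsim(\log T)^{-2s}\qquad(T\to\infty).$$

*Proof.* Let $k\ge2$ and $a>0$ be small. Put

$$h:=\delta\,a^{s-1/2}\,\theta\Big(\frac{u_2-u_1}{a}\Big)\,\vartheta(u_1,u_3,\dots,u_k)\,\chi(y)\prod_\nu\zeta_\nu(x_\nu),$$

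where all factors are fixed, nonzero, nonnegative, smooth and compactly supported. We take $\theta$ supported in $(0,1)$, $\vartheta$ supported in $\{-r<u_1<u_3<\dots<0\}$, and $\chi=1$ on $D$. The $\zeta_\nu$ have disjoint supports in $\{w>0\}$. For small fixed $\delta$ the model $\mathbb P_h$ lies in $\mathcal P(s,\beta,\alpha)$, and $h^\circ$ has norm $\sim a^s$ on $\Sigma\times K^{k+1}$.

We have $Bh(X_t)=0$ for all $t\le T$ unless the path crosses the gap between the supports of $\zeta_1$ and $\zeta_2$ within some time span of length $a$. For bounded drift this has probability $\lesssim Ta^{-1}e^{-c/a}$, which tends to zero for $a=c/(2\log T)$. Outside that event the likelihood ratio of $\mathbb P_h$ to the model with zero kernel equals one. The total variation distance thus tends to zero, and the two-point argument gives the bound $a^{2s}$.

For $k=1$ and $\alpha<\infty$ use $h:=\delta a^{s-1/2}\theta(-u_1/a)\zeta_1(x_1)\zeta_2(y)$ in the same way. $\square$
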